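# Competing with the Best Changing Ensemble: A Capacity Threshold for Online Model Hosting

Claude

*Autonomous unpublished manuscript*

***Abstract*—An inference service that rents models through repeated auctions must choose what to host before it sees the data, and it pays for every download. We ask how well it can compete with an offline schedule that hosts $k$ of $N$ models and may change both the members and the weights of its ensemble in every time slot. We consider squared loss on $[0,1]$, oblivious inputs, fixed download costs, and a service that can evaluate all offered models on past data. If an excess loss of $\varepsilon$ per slot is allowed, the answer changes at hosting capacity $\Theta(k/\varepsilon)$. With capacity $\lceil 48k/\varepsilon\rceil$, a polynomial-time mechanism that is truthful in each auction has factor one on the offline loss and factor $O(\varepsilon^{-1}\log(N/\varepsilon))$ on the offline rent and download cost. This requires $\Omega(\varepsilon^{-2}\log N)$ samples per slot and download costs of at least $\varepsilon$. For small $\varepsilon$ and large $N$, the factor is optimal at this capacity. If the capacity is smaller by a sufficiently large absolute constant, there are markets in which every online algorithm needs a factor of $N^{\Omega(1/\log\log N)}$, whatever its running time and however it combines the hosted predictions.**

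***Index Terms*—Ensemble Learning, Model Hosting, Competitive Analysis, Resource Augmentation, Auction, Locally Decodable Code.**

## I. Introduction

A cloud service can respond to concept drift by renting pretrained models and combining their predictions. Zhang, Jiao, Zhu, Lin, and Zhang [1] formulate this as a sequence of auctions whose social cost includes bids, hosting, downloads, and inference loss. Their analysis compares the loss with that of the best *single* selected model. They leave open the comparison with the best *ensemble* as it varies over time.

That comparison matters because complementary errors are the reason to buy an ensemble. Two inaccurate models may have a perfect average, so the value of a model depends on what is hosted with it. Moreover, an offline schedule can keep a collection of models and reweight them for free whenever the data drifts. The online service must find an equally useful collection without downloading much more.

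We determine, up to a constant factor, how much hosting capacity this takes. The offline schedule hosts at most $k$ models and uses one weight vector per slot. Over $T$ slots, we seek guarantees of the form

$$\text{online social cost}\ \le\ \text{offline loss}+\varepsilon T+\rho\cdot(\text{offline rent and download cost}).$$

We assume bounded squared loss, oblivious inputs, and full feedback after each slot. Unlike [1], we keep the capacity and download costs fixed over time and impose no participation quotas or minimum ensemble size. Our results are as follows.

- **Above the threshold.** Capacity $\lceil48k/\varepsilon\rceil$ gives $\rho=O(\varepsilon^{-1}\log(N/\varepsilon))$ in polynomial time, if slots are long enough to learn the weights and downloads cost at least $\varepsilon$ (Theorem 1). The factor does not depend on $k$, $T$, or the range of prices. Each auction is truthful and individually rational for every outcome of the random choices (Theorem 2).
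- **Below the threshold.** With capacity $sk$, where $1\le s\le2^{-17}/\varepsilon$, some markets force $\rho\ge N^{\Omega(1/\log\log N)}$. Even equal download costs can force $\rho\ge2^{\Omega(\sqrt{\log N})}$ (Theorem 3).
- **Optimality.** For small $\varepsilon$, large $N$, and capacity $O(k/\varepsilon)$, some markets force $\rho=\Omega(\varepsilon^{-1}\log N)$ (Theorem 4).

The mechanism combines known tools: entropic regularization [2], [3], multiplicative updates [4], and Maurey's sampling argument [5]. Sampling multiplies the capacity by $1/\varepsilon$, and one might expect an algorithm with unlimited computation to avoid this. The lower bounds, which are our main contribution, show that it cannot do so and keep a polylogarithmic ratio. In our hard instances, the offline collection is a Reed–Muller encoding of all future drifts. Each drift reveals one symbol of the message, and a service with too little capacity must either redo a constant fraction of the encoding or accept the loss.

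## II. Model and Problem Formulation

### A. System Modeling

**Market:** There are $N$ providers, each offering one model. The service can host $Q$ models and the offline schedule can host $k$. Downloading model $n$ costs $u_n\ge0$. Each slot contains $M$ samples. We call $(N,k,Q,M,u)$ a *market*.

**Workflow:** Slot $t=1,\dots,T$ has four steps.

- *Step 1:* Provider $n$ bids $c_n^t\ge0$. The hosting cost $v_n^t\ge0$ is public, as is the indicator $\Delta_n^t\in\{0,1\}$ that the model is unchanged since the last slot. We call $r_n^t=c_n^t+v_n^t$ the *rent*.
- *Step 2:* The service buys and hosts a set $S_t$ with $|S_t|\le Q$. It downloads each $n\in S_t$ unless $n\in S_{t-1}$ and $\Delta_n^t=1$. Initially $S_0=\emptyset$.
- *Step 3:* Samples arrive one at a time. The service sees the outputs $h_n\in[0,1]$ of the hosted models, predicts $\hat b$, and then receives the label $b\in[0,1]$. Before predicting, it accesses the sample only through these outputs. The *slot loss* is the average of $(\hat b-b)^2$.
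- *Step 4:* The service may evaluate every offered model on the samples of the completed slot.

Step 4 is in keeping with [1], where a bid contains the decision function. All inputs are fixed in advance and otherwise arbitrary.

**Social Cost:** Payments cancel, so the social cost $\mathrm{Cost}$ is the sum of rents, download costs, and slot losses. It is evaluated at truthful bids.

### B. Problem Formulation

For a probability vector $\alpha$ on the models, let $L_t(\alpha)$ be the loss in slot $t$ of the predictor $\sum_n\alpha_nh_n$. An *offline schedule* $\sigma$ chooses sets $S_t^*$ of size at most $k$ and probability vectors $\alpha_t^*$ supported on them. Write $\mathrm{Loss}(\sigma)=\sum_tL_t(\alpha_t^*)$, and let $\mathrm{Rent}(\sigma)$ and $\mathrm{Down}(\sigma)$ be its total rent and download cost.

**Definition 1 (Competitiveness)** *An online algorithm is $(\varepsilon,\rho)$-competitive in a market if there is a constant $\beta$ such that, for all $T$, all inputs, and all $\sigma$,*

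$$E[\mathrm{Cost}]\le \mathrm{Loss}(\sigma)+\varepsilon T+\rho\,\big(\mathrm{Rent}(\sigma)+\mathrm{Down}(\sigma)\big)+\beta .$$

The program in [1] formally permits different offline weights for every sample. That benchmark is unattainable for $\varepsilon<1/4$. Take two models that always output $0$ and $1$, zero rents, and fair random labels. The offline loss is then zero after two downloads, while every online algorithm loses at least $T/4$ in expectation. We therefore use one offline weight vector per slot.

## III. Bid Selection, Payment Allocation, and Ensemble Learning

Fix $\varepsilon\in(0,1]$ and set

$$m=\Big\lceil\frac{48k}{\varepsilon}\Big\rceil,\quad \gamma=\frac m{3k}\le\frac{17}\varepsilon,\quad \delta=\frac{\varepsilon}{24N},\quad w_n=\gamma u_n+2,\quad \Lambda=1+\ln\Big(1+\frac1\delta\Big).$$

### A. Algorithm 1: Selecting Fractional Bids

We measure a fractional collection $x\in\mathbb R^N$ by the best ensemble it supports, with a penalty for missing weight:

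$$F_t(x)=\min_{\alpha}\Big\{L_t(\alpha)+2\sum_n[\alpha_n-x_n]^+\Big\},$$

where $\alpha$ ranges over probability vectors. This function is convex, and it is nonincreasing and $2$-Lipschitz in each coordinate. Its subgradients therefore lie in $[-2,0]^N$. We also use the Bregman divergence

$$\mathcal D(y\|z)=\sum_nw_n\Big[(y_n+\delta)\ln\frac{y_n+\delta}{z_n+\delta}-y_n+z_n\Big].$$

> **Algorithm 1.** Start with $z^0=0$. In slot $t$:
> 1. Set $\hat z_n^t=\Delta_n^tz_n^{t-1}$.
> 2. Let $y^t$ minimize $\gamma\langle r^t,y\rangle+\mathcal D(y\|\hat z^t)$ over $y\in[0,1]^N$ with $\sum_ny_n\le k$.
> 3. After the slot, choose $\lambda^t\in-\partial F_t(4y^t)$ and set $z_n^t=(y_n^t+\delta)e^{\lambda_n^t/w_n}-\delta$.

Line 3 takes the subgradient at $4y^t$ rather than at $y^t$. This creates a surplus in the analysis that pays for the downloads.

By the optimality conditions for Line 2, there is $\nu\ge0$ such that

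$$y_n^t=\min\Big\{1,\ \big[(\hat z_n^t+\delta)e^{-(\gamma r_n^t+\nu)/w_n}-\delta\big]^+\Big\}\le\hat z_n^t.\tag{1}$$

Since $0\le\lambda_n^t/w_n\le1$, we also have

$$z^t\ge y^t,\qquad \sum_nz_n^t\le ek+(e-1)N\delta\le3k,\qquad \ln(1+z_n^t/\delta)\le\Lambda.\tag{2}$$

### B. Algorithm 2: Rounding and Hosting

The service maintains $m$ *seats*, initially empty. Each seat holds at most one model name, and several seats may hold the same name. All random choices are independent.

> **Algorithm 2.** In slot $t$:
> 1. Empty every seat whose model has changed.
> 2. Each seat holding a model $n$ draws $\xi$ uniformly from $(0,1]$. It keeps $n$ if $\xi\le y_n^t/\hat z_n^t$, and is emptied otherwise. The set of kept models is $S_t$.
> 3. After the slot, each empty seat *nominates* model $n$ with probability $(z_n^t-y_n^t)/(3k-\sum_jy_j^t)$, and stays empty with the remaining probability.

These probabilities are valid by (1) and (2). A nominated model is downloaded only if it survives the next auction. We always have $|S_t|\le m$.

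### C. Algorithm 3: Allocating Payment

> **Algorithm 3.** Fix the other bids and the draws $\xi$. Pay each winner the largest bid with which it would still win. Pay losers nothing.

### D. Algorithm 4: Learning the Weights

Within a slot we use exponentiated gradient [6].

> **Algorithm 4.** If $S_t=\emptyset$, predict $1/2$. Otherwise start with uniform weights $\alpha$ on $S_t$ and let $\eta=\sqrt{2\ln|S_t|/M}$. For each sample, predict $\hat b=\sum_n\alpha_nh_n$. Then multiply each $\alpha_n$ by $e^{-2\eta(\hat b-b)h_n}$ and normalize.

Each slot requires one convex quadratic program for $\lambda^t$, and one-dimensional monotone searches for $\nu$ and the payments. Ignoring numerical precision, the mechanism runs in polynomial time.

### E. Competitiveness and Economic Properties Analysis

**Theorem 1** *Let $Q\ge\lceil48k/\varepsilon\rceil$. For every input and every offline schedule $\sigma$, the mechanism satisfies*

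$$E[\mathrm{Cost}]\le\mathrm{Loss}(\sigma)+\Big(\frac{3\varepsilon}4+\sqrt{\frac{2\ln N}M}\Big)T+\frac{17}\varepsilon\mathrm{Rent}(\sigma)+\Lambda\sum_{\text{downloads }n\text{ of }\sigma}\Big(\frac{17u_n}\varepsilon+2\Big).$$

*In particular, if $M\ge32\varepsilon^{-2}\ln N$ and all $u_n\ge\varepsilon$, it is $(\varepsilon,19\Lambda/\varepsilon)$-competitive with $\beta=0$.*

*Proof.* See Appendix A. □

**Theorem 2** *Fix a slot, any history, the other bids, and the random draws. Bidding its true cost maximizes a provider's utility in that auction, and this utility is nonnegative.*

*Proof.* See Appendix B. □

Here utility is payment minus cost for a winner and zero for a loser. As in [1], truthfulness concerns one auction at a time.

## IV. Lower Bounds for Model Hosting

The lower bounds apply to all randomized online algorithms, for every $M\ge1$. Rents are zero, models never change, and no incentive constraint is imposed. A prediction may be any function of the history and the hosted outputs.

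### A. Encoding Future Drifts

Let $\mathbb F$ be a field of order $q$, let $1\le d<q$, and put $K=q^d-1$. The other parameters are positive integers $C\le q$, $B$, $J$, $P$, $R$ and a real number $A\ge1$.

**Models:** There are two kinds.

- A *point model* $(x,\chi,\omega)$ has a location $x\in\mathbb F^d$, a color $\chi\in\mathbb F$, and a tag $\omega\in[B]^J$.
- A *line model* $(\ell,\kappa,g)$ has an affine line $\ell\subseteq\mathbb F^d$, a copy number $\kappa\in[C]$, and a polynomial function $g:\ell\to\mathbb F$ of degree at most $d$.

There are at most $q^{d+1}B^J+q^{3d+2}\le q^{3d+3}B^J$ models. For larger $N$ we add models that always output $1/2$. Tags are needed only for Theorem 4.

**Time:** The input is a sequence of independent *blocks*. Each block draws a uniform multilinear polynomial $f:\mathbb F^d\to\mathbb F$ and a uniform tag $\omega^*$. It has $J$ epochs, each epoch has $P$ phases, and each phase has $R$ slots.

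We require $JP\le2^d$ and give the phases distinct *anchors* $e_1,\dots,e_{JP}\in\{0,1\}^d$. The values $f(e_i)$ are then independent and uniform. In epoch $j$, a point model is *live* if its tag agrees with $\omega^*$ in the first $j$ positions.

**Requests:** Each slot of phase $i$ draws an independent uniform *request* $(x,\kappa)\in(\mathbb F^d\setminus\{e_i\})\times[C]$. Let $\ell$ be the line through $e_i$ and $x$. The *active* models are

- the live point models at $x$, and
- the line models $(\ell,\kappa,g)$ with $g(e_i)=f(e_i)$. In this slot, such a model has color $g(x)$.

**Samples:** Let $W=\lceil\pi\sqrt A\rceil$. Each sample independently draws a uniform label $b\in\{\frac12,\frac12+\frac1{2W}\}$ and independent variables $(Z_\chi)_{\chi\in\mathbb F}$ with

$$\Pr[Z_\chi=l/W]=\frac2W\sin^2\frac{\pi l}W,\qquad l=1,\dots,W-1.$$

An active line model of color $\chi$ outputs $Z_\chi$. An active point model of color $\chi$ outputs $2b-Z_\chi$. All other models output $1/2$. These outputs lie in $[0,1]$. The feature of a sample records the quantities used in this rule, so each model is a fixed function of the feature.

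**Offline Schedule:** Throughout a block, host $(x,f(x),\omega^*)$ for every $x$. During phase $i$, also host $(\ell,\kappa,f|_\ell)$ for every $\ell\ni e_i$ and every $\kappa$. There are $CK/(q-1)\le2Cq^{d-1}$ such line models, so $k=3q^d$ suffices. Every request activates a hosted point model and a hosted line model of the same color. Their average is $b$, so the offline loss is zero.

The online service can reduce its loss in two ways. It can average many colors at each point, which needs capacity. Or it can host matching pairs, which needs point models consistent with the newly revealed value $f(e_i)$. We show that the point models it already holds rarely have this property.

### B. Competitiveness Analysis

Below, $c>0$ denotes an absolute constant.

**Theorem 3** *Let $s\ge1$ and $\varepsilon\le2^{-17}/s$. In each of the following cases there is a market with $N$ models, capacity $Q=\lfloor sk\rfloor$, and all $u_n\ge1$, in which every $(\varepsilon,\rho)$-competitive algorithm obeys the stated bound.*

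*(i) If $N\ge(2^{21}ds^3)^{3d+3}$ for an integer $d\ge1$, then $\rho\ge2^{d-4}$. Hence $\rho\ge N^{c/\log\log N}$ for $N$ sufficiently large in terms of $s$.*

*(ii) If $N$ is sufficiently large in terms of $s$, then $\rho\ge2^{c\sqrt{\log N}}$, and all download costs in the market are equal.*

*Proof.* See Appendices C and D. □

**Theorem 4** *Let $s\ge1$ and $0<\varepsilon\le2^{-13}$, and let $N$ be sufficiently large in terms of both. There is a market with $N$ models, capacity $Q=\lfloor sk\rfloor$, and all $u_n\ge1$, in which every $(\varepsilon,\rho)$-competitive algorithm has*

$$\rho\ge\frac{c\log N}{\varepsilon\log(2+\varepsilon s)}.$$

*Proof.* See Appendices C and E. □

Theorems 1, 3, and 4 give the threshold.

**Corollary 1** *Fix $0<\varepsilon\le2^{-17}$ and $s\ge1$. Consider the markets with $N$ models, $Q=\lfloor sk\rfloor$, $M\ge32\varepsilon^{-2}\ln N$, and all $u_n\ge\varepsilon$. For large $N$, the best factor $\rho$ attainable in all of them is*

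$$N^{\Omega(1/\log\log N)}\ \text{ if }\varepsilon s\le2^{-17},\qquad\qquad\Theta\Big(\frac{\log N}\varepsilon\Big)\ \text{ if }49\le\varepsilon s=O(1).$$

## V. Discussions

### A. Cheap but Inaccurate Models

The hosting rule in [1] ignores inference loss, and its authors ask how a truthful auction can account for a loss that has not yet been observed. Algorithm 1 lets past losses set the state $z$, while current bids enter only through a monotone allocation rule. Theorem 1 shows that, under its assumptions, this suffices even against a schedule that knows the future. A model is promoted for what it adds to the ensemble, so an inaccurate but complementary model can win.

### B. Limitations

We have not optimized the constants, and the gap between $2^{-17}$ and $49$ is wide. The lower bounds are asymptotic, use large $k$, and say nothing about typical workloads. We do not know whether Theorem 3 can be raised to $N^{\Omega(1)}$. The mechanism relies on the feedback in Step 4. Our results do not cover providers who misreport in order to influence later auctions.

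## VI. Related Work

**Tracking and Sparse Aggregation:** Herbster and Warmuth [7] track a changing expert. Bousquet and Warmuth [8] track a recurring pool of experts, a benchmark recently extended to online convex optimization [9]. In these problems the learner may use all experts at once. Foster, Kale, and Karloff [10] prove computational hardness for online sparse regression against a fixed comparator. Xu, Xu, and Zhou [11] study statistical aggregation under a deployment budget.

These works do not charge for changing a hosted collection. Our lower bounds come from that charge and need no complexity assumption.

**Caching and Online Covering:** Resource augmentation goes back to Sleator and Tarjan [12]. The closest algorithms to ours are those of Buchbinder, Chen, and Naor [2] and of Bhattacharya, Buchbinder, Levin, and Saranurak [3]. Both use shifted entropy, and the latter obtains logarithmic movement ratios for changing packing and covering constraints with slight augmentation. Our retention rule resembles the shrinking dartboard [13]. Huang, Lou, and Xiao [14] use regularization and rounding to balance latency and reconfiguration in mixture-of-experts serving. Doron-Arad and Naor [15] prove a polynomial information-theoretic lower bound for online set cover, where every element must be covered.

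Our hard instances must withstand both a large constant augmentation and a constant fraction of failed requests. They borrow line-versus-point consistency from low-degree testing [16] and decoding along lines from local list decoding [17]. The tags follow the usual elimination argument for logarithmic online lower bounds.

**Model Markets:** Our setting is adapted from [1], and the payments are standard critical prices [18]. To our knowledge, no earlier work gives a capacity threshold or an optimal ratio for hosting a changing ensemble.

## VII. Conclusion

In the setting of Section II, a service with a large constant $s$ times the offline capacity can follow the best changing ensemble up to excess loss $O(1/s)$ with a logarithmic ratio, given long enough slots and non-negligible download costs. Reducing the excess loss by a sufficiently large constant factor makes the worst-case ratio almost polynomial. Thus the error introduced by sampling an ensemble is, up to a constant, unavoidable at any polylogarithmic ratio.

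## Appendix

### A. Proof of Theorem 1

Let $G_t=\sum_nw_n(z_n^t-y_n^t)\ge0$.

**Lemma 1** *For every offline schedule $\sigma$,*

$$\sum_t\big[F_t(4y^t)+\gamma\langle r^t,y^t\rangle+G_t\big]\le\mathrm{Loss}(\sigma)+\frac{\varepsilon T}4+\gamma\,\mathrm{Rent}(\sigma)+\Lambda\sum_{\text{downloads }n\text{ of }\sigma}w_n.$$

*Proof.* Let $o^t$ be the indicator vector of $S_t^*$, and define

$$\Psi_t(y)=\sum_nw_n\big[y_n-(o_n^t+\delta)\ln(1+y_n/\delta)\big].$$

This differs from $\mathcal D(o^t\|y)$ by a term that does not depend on $y$.

*Step I: the auction.* The vector $o^t$ is feasible in Line 2 of Algorithm 1. First-order optimality and the three-point identity give

$$\gamma\langle r^t,y^t-o^t\rangle\le\mathcal D(o^t\|\hat z^t)-\mathcal D(o^t\|y^t)-\mathcal D(y^t\|\hat z^t).$$

Since $\mathcal D\ge0$,

$$\gamma\langle r^t,y^t\rangle+\Psi_t(y^t)-\Psi_t(\hat z^t)\le\gamma\langle r^t,o^t\rangle.\tag{3}$$

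*Step II: the update.* Write $\lambda=\lambda^t$. The update rule, the bound $e^x-1\le2x$ on $[0,1]$, and the subgradient inequality give, respectively,

$$\begin{aligned}
\Psi_t(z^t)-\Psi_t(y^t)&=G_t-\langle\lambda,o^t\rangle-\delta\|\lambda\|_1,\\
2G_t&\le4\langle\lambda,y^t\rangle+4\delta\|\lambda\|_1,\\
F_t(4y^t)&\le F_t(o^t)+\langle\lambda,o^t\rangle-4\langle\lambda,y^t\rangle.
\end{aligned}$$

Add these three relations. We have $F_t(o^t)\le L_t(\alpha_t^*)$ because $\alpha_t^*\le o^t$. Also $3\delta\|\lambda\|_1\le6\delta N=\varepsilon/4$. Therefore

$$F_t(4y^t)+G_t+\Psi_t(z^t)-\Psi_t(y^t)\le L_t(\alpha_t^*)+\varepsilon/4.\tag{4}$$

*Step III: between slots.* A *stay* is a maximal interval during which $\sigma$ hosts an unchanged model. Stays correspond one-to-one to downloads. We claim that

$$\Psi_{t+1}(\hat z^{t+1})-\Psi_t(z^t)\le\Lambda\sum_{n:\ \text{a stay of }n\text{ ends at }t}w_n.\tag{5}$$

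If model $n$ is unchanged, it contributes $w_n(o_n^t-o_n^{t+1})\ln(1+z_n^t/\delta)$ to the left side, and (2) applies. If it changes, its new term is zero. Its old term is at least $-w_no_n^t\Lambda$, by (2) and $z\ge\delta\ln(1+z/\delta)$. This proves (5).

Treat all models as changed at time $T+1$. The initial and final potentials are then both zero, and summing (3)–(5) proves the lemma. □

Let $L_t(S)$ be the minimum of $L_t(\alpha)$ over $\alpha$ supported on $S$, with $L_t(\emptyset)=1$.

**Lemma 2** *In slot $t$, the expected rent is at most $\gamma\langle r^t,y^t\rangle$ and the expected download cost is at most $G_{t-1}$, where $G_0=0$. Moreover, $E[L_t(S_t)]\le F_t(4y^t)+\varepsilon/2$.*

*Proof.* The vectors $y^t,z^t$ do not depend on the random draws, so the seats evolve independently. By induction, a seat holds $n$ with probability $\hat z_n^t/(3k)$, $y_n^t/(3k)$, and $z_n^t/(3k)$ after Lines 1, 2, and 3 of Algorithm 2, respectively. Hence $\Pr[n\in S_t]\le\gamma y_n^t$, which bounds the rent.

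A model downloaded in slot $t$ must have been nominated after slot $t-1$. The expected number of nominations of $n$ is $\gamma(z_n^{t-1}-y_n^{t-1})$, and $\gamma u_n\le w_n$. This bounds the download cost.

For the loss, let $\alpha$ attain $F_t(4y^t)$. Put $\alpha'_n=\min\{\alpha_n,4y_n^t\}$ and $\mu=\sum_n\alpha'_n$, so that

$$F_t(4y^t)=L_t(\alpha)+2(1-\mu).$$

If $\mu<1/2$, this exceeds $1$ and the claim holds. Otherwise let $\bar\alpha=\alpha'/\mu$. Both $\alpha$ and $\bar\alpha$ are obtained from $\alpha'$ by adding nonnegative mass $1-\mu$, so their predictions differ by at most $1-\mu$. Squared loss is $2$-Lipschitz on $[0,1]$, and thus $L_t(\bar\alpha)\le F_t(4y^t)$.

For the analysis only, independently mark each seat holding $n$ with probability $\alpha'_n/(4y_n^t)$. A seat is marked and holds $n$ with probability $\alpha'_n/(12k)$. The number $X$ of marked seats is therefore binomial with mean $m\mu/(12k)\ge2/\varepsilon$. Given $X$, the marked models are independent draws from $\bar\alpha$.

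A variable in $[0,1]$ has variance at most $1/4$. Given $X\ge1$, the average of the marked models thus has expected loss at most $L_t(\bar\alpha)+1/(4X)$. When $X=0$, we use $L_t(S_t)\le1$. Hence

$$E[L_t(S_t)]\le L_t(\bar\alpha)+E\Big[\frac1{X+1}\Big]\le F_t(4y^t)+\frac\varepsilon2,$$

because a binomial variable with parameters $(m,p)$ satisfies $E[1/(X+1)]\le1/((m+1)p)$. □

It remains to account for Algorithm 4. On $n$ experts and $M$ rounds with losses in $[0,1]$, exponential weights with rate $\sqrt{8\ln n/M}$ has regret at most $\sqrt{(M/2)\ln n}$ [19, Theorem 2.2]. For each sample, the linearized losses $2(\hat b-b)h_n$ lie in an interval of length $2$. After shifting and rescaling them, convexity shows that the slot loss is at most $L_t(S_t)+\sqrt{2\ln N/M}$.

Lemmas 1 and 2 now give the first statement of the theorem. Under the additional assumptions, $\sqrt{2\ln N/M}\le\varepsilon/4$ and $2\le2u_n/\varepsilon$, which gives the second. □

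### B. Proof of Theorem 2

Let $y(c)$ be the solution of Line 2 of Algorithm 1 when provider $n$ bids $c$. The objective is strictly convex on a compact set, so $y(c)$ is unique and continuous in $c$. Adding the optimality inequalities for two bids $c,c'$ gives $(c-c')(y_n(c)-y_n(c'))\le0$. Thus $y_n$ is nonincreasing. By (1), it is zero for large $c$.

If no seat holds $n$ after Line 1 of Algorithm 2, the provider loses at every bid. Otherwise it wins exactly when $y_n(c)\ge\hat z_n^t\,\xi_{\min}$, where $\xi_{\min}$ is the smallest draw among its seats. This threshold is positive and does not depend on $c$.

The winning bids therefore form either the empty set or a bounded interval $[0,\bar c]$. In the second case a winner receives $\bar c$. A truthful bid wins exactly when winning has nonnegative utility, which proves both claims. □

### C. Two Lemmas for the Lower Bounds

Consider the construction of Section IV-A with $k=3q^d$ and $Q=\lfloor sk\rfloor$. Set

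$$a=4s,\qquad\theta=\frac{2^{-11}}A,\qquad\tau=8\sqrt{daq},$$

and assume $q\ge2^{14}da^3$. Then

$$Q\le aK,\qquad a\tau\le q/16.\tag{6}$$

Expectations are over both the input and the algorithm. A request in slot $t$ is *matched* if $S_t$ contains an active point model and an active line model of the same color. It is *crowded* if $S_t$ contains at least $A$ active point models.

**Lemma 3** *Condition on $f$, $\omega^*$, the history, the hosted set, and a request that is neither matched nor crowded. The expected squared error on each sample is at least $\theta$.*

*Proof.* We use Le Cam's two-point method. The hosted active line models reveal $Z_\chi$ only for colors that no hosted active point model has. These values are independent of the label and the point outputs jointly, so they can be ignored. The remaining observation consists of $2b-Z_\chi$ for fewer than $A$ colors. Let $P_0,P_1$ be its laws under the two labels.

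Put $s_l=\sin(\pi l/W)$. We have $s_0=s_W=0$ and $s_{l-1}+s_{l+1}=2\cos(\pi/W)s_l$. Changing the label shifts an output by $1/W$, so the Hellinger affinity for one color is

$$\frac2W\sum_{l=0}^{W-1}s_ls_{l+1}=\cos\frac\pi W.$$

Affinity is multiplicative over independent coordinates, and hence

$$\sum_o\sqrt{P_0(o)P_1(o)}\ge1-\frac{A\pi^2}{2W^2}\ge\frac12.$$

The two labels differ by $1/(2W)$. Minimizing the error separately for each observation $o$ and applying Cauchy–Schwarz, the expected error is at least

$$\frac1{8W^2}\sum_o\frac{P_0(o)P_1(o)}{P_0(o)+P_1(o)}\ge\frac1{16W^2}\Big(\sum_o\sqrt{P_0(o)P_1(o)}\Big)^2\ge\frac1{64W^2}.$$

Since $W^2\le(\pi+1)^2A\le18A$, this is at least $\theta$. □

For a slot $t$ in phase $i$, define

- $D_i$, the number of point-model downloads in phase $i$;
- $H_t$, the number of live point models in $S_t$;
- $I_t$, the number of line models in $S_t$ whose line contains $e_i$.

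**Lemma 4** *The expected loss in slot $t$ is at least*

$$\theta\Big(\frac78-\frac{E[D_i]}K-\frac{\tau E[I_t]}{CK}-\frac{E[H_t]}{AK}\Big).$$

*Proof.* The request is independent of $f$, $\omega^*$, and all hosted sets up to and including $S_t$. At most $H_t/A$ locations have $A$ or more hosted live point models. The request is therefore crowded with probability at most $E[H_t]/(AK)$. By Lemma 3, it remains to bound the probability of a match.

Let $S^0$ be the set hosted just before phase $i$. Earlier inputs depend on $f$ only through $f(e_1),\dots,f(e_{i-1})$, so $S^0$ is independent of $f(e_i)$. For each line $\ell\ni e_i$, let

$$\Gamma_\ell=\{(x,\chi):x\in\ell\setminus\{e_i\},\ (x,\chi,\omega)\in S^0\text{ for some }\omega\}.$$

Put $\zeta=16aq$, so that $\tau^2=4d\zeta$. Call $\ell$ *overfull* if $|\Gamma_\ell|>\zeta$. There are $K/(q-1)$ lines through $e_i$, and $\sum_\ell|\Gamma_\ell|\le aK$. Hence at most a $1/16$ fraction of them are overfull.

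Call a polynomial of degree at most $d$ on $\ell$ *popular* if its graph contains at least $\tau$ elements of $\Gamma_\ell$. We use the standard Johnson-type count to show that a line that is not overfull has fewer than $2\zeta/\tau$ popular polynomials. Suppose otherwise, and take $p=\lceil2\zeta/\tau\rceil$ of them. Distinct graphs share at most $d$ elements, so

$$\zeta\ge p\tau-d\binom p2\ge p\Big(\tau-\frac{d\zeta}\tau\Big)=\frac34p\tau\ge\frac32\zeta,$$

a contradiction. Note that $2\zeta/\tau=4\sqrt{aq/d}\le q/32$.

Suppose now that the request $(x,\kappa)$ is matched by $(x,g(x),\omega)$ and $(\ell,\kappa,g)$. One of four events occurs.

1. *The point model is not in $S^0$.* At most $D_i$ locations carry a model of $S_t\setminus S^0$. This has probability at most $E[D_i]/K$.
2. *The line $\ell$ is overfull.* This has probability at most $1/16$.
3. *The line is not overfull and $g$ is popular.* Then $f(e_i)=g(e_i)$ lies in a set of at most $q/32$ values determined by $S^0$ and $x$. By independence, this has probability at most $1/32$.
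4. *The point model is in $S^0$ and $g$ is not popular.* Then $(x,g(x))\in\Gamma_\ell$, so each such line model accounts for fewer than $\tau$ of the $CK$ requests. This has probability at most $\tau E[I_t]/(CK)$.

Adding these bounds proves the lemma. □

We apply Lemma 4 as follows. Suppose that in every block the algorithm has expected cost at least $\theta JPR/2$ and the offline schedule has download cost at most $V$. Suppose also that $\varepsilon\le\theta/4$. Average Definition 1 over the input, divide by the number of blocks, and let this number grow. The constant $\beta$ vanishes, leaving

$$\rho\ge\frac{\theta JPR}{4V}.\tag{7}$$

In each application below, $R$ is chosen last. It is taken large enough that all download costs are at least $1$ and the stated bound on $V$ holds. We also use $q^d\le2K$.

### D. Proof of Theorem 3

Take $J=B=1$, $P=2^d$, and $A=4a$. Then $\theta=2^{-15}/s$, so $\varepsilon\le\theta/4$. By (6), $H_t/(AK)\le1/4$.

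*Part (i).* Let $q$ be the least power of two that is at least $2^{14}da^3$. Then $q\le2^{21}ds^3$, so the construction has at most $N$ models. Take $C=q$. Point models have download cost $U=\theta R/K$, and all others have download cost $1$.

By (6), $\tau I_t/(CK)\le1/16$. Lemma 4 shows that the expected loss in phase $i$ is at least

$$\theta R\Big(\frac12-\frac{E[D_i]}K\Big).$$

Point-model downloads add $UE[D_i]$, which cancels the negative term. Each block therefore costs at least $\theta PR/2$ in expectation.

The offline download cost per block is at most $Uq^d+2q^dP\le4\theta R$. By (7), $\rho\ge P/16=2^{d-4}$. For fixed $s$ and large $N$, the largest admissible $d$ is $\Theta(\log N/\log\log N)$, which gives the second claim.

*Part (ii).* Take $C=1$ and $q=P=2^d$, with $d$ large enough that $q\ge2^{14}da^3$. Every model has download cost $U=2\tau\theta R/K$.

A line contains at most two points of $\{0,1\}^d$, because some coordinate is injective along it. Each line model is therefore counted in $I_t$ for at most $2R$ slots of a block. Let $D$ and $D'$ be the numbers of point-model and line-model downloads in the block. At most $Q+D'$ distinct line models are hosted in it, so $\sum_tI_t\le2R(Q+D')$. By Lemma 4, the expected loss in the block is at least

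$$\theta R\Big(\frac58P-\frac{E[D]}K-\frac{2\tau(Q+E[D'])}K\Big).$$

The download cost $UE[D+D']$ covers the terms in $D$ and $D'$. By (6), $2\tau Q/K\le q/8=P/8$. Each block again costs at least $\theta PR/2$ in expectation.

The offline download cost per block is at most $U(q^d+2q^{d-1}P)=3Uq^d\le12\tau\theta R$. By (7),

$$\rho\ge\frac P{48\tau}=\frac{2^{d/2}}{384\sqrt{da}}.$$

The construction has at most $2^{3d(d+1)}$ models, so we may take $d=\Theta(\sqrt{\log N})$. □

### E. Proof of Theorem 4

Take $A=2^{-13}/\varepsilon\ge1$, so that $\theta=4\varepsilon$. Set

$$P=\lceil A\rceil,\qquad B=\max\{2,\lceil4a/A\rceil\},\qquad J=\Big\lfloor\frac{\log N}{2\log B}\Big\rfloor,\qquad d=\lceil\log_2(JP)\rceil.$$

Let $q$ be the least power of two that is at least $2^{14}da^3$, and take $C=q$. For fixed $\varepsilon$ and $s$ we have $d=O(\log\log N)$, so $q^{3d+3}\le\sqrt N$ for large $N$. Also $B^J\le\sqrt N$. The construction therefore has at most $N$ models. Point models have download cost $U=3\theta R/K$, and all others have download cost $1$.

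Fix an epoch $j$, and let $D$ be the number of point-model downloads in it. The set hosted just before the epoch and the first $j-1$ positions of $\omega^*$ are jointly independent of $\omega_j^*$. Each point model in that set is thus live in epoch $j$ with probability at most $1/B$. For every slot of the epoch,

$$E[H_t]\le\frac QB+E[D]\le\frac{AK}4+E[D].$$

As before, $\tau I_t/(CK)\le1/16$. Summing Lemma 4 over the epoch, its expected loss is at least

$$\theta R\Big(\frac P2-\Big(1+\frac PA\Big)\frac{E[D]}K\Big).$$

Since $P\le2A$, the download cost $UE[D]$ covers the negative term. Each block therefore costs at least $\theta JPR/2$ in expectation.

The offline download cost per block is at most $Uq^d+2q^dJP\le8\theta R$. By (7),

$$\rho\ge\frac{JP}{32}\ge\frac{2^{-18}J}\varepsilon.$$

Finally, $B\le2+2^{17}\varepsilon s$, so $\log B=O(\log(2+\varepsilon s))$. Substituting the value of $J$ proves the theorem. □
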